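# Safe Control of Nonlinear Stochastic Systems via Guided Probabilistic Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the smallest achievable probability of violating a finite-horizon specification from above and below by values of a deterministic game, at a fixed noise level. In discrete time, we consider Lipschitz dynamics under state feedback, with additive independent noise whose cumulant generating function has a bounded Hessian. This includes Gaussian noise and all bounded noise. The opponent in the game chooses the noise and pays its Cramér transform. The game determines the logarithm of the optimal risk up to a factor $1-\gamma$, an additive constant, and an erosion or dilation of the specification of order $\sqrt{n+\log(1/\gamma)}$, where $n$ is the state dimension. A risk $\delta$ is thus resolved within a universal factor by an erosion that grows as $\sqrt{\log\log(1/\delta)}$. This iterated logarithm cannot be removed from the lower bound on the risk. The upper bound is achieved by an explicit controller and extends to dependent sub-Gaussian noise. In continuous time, we treat one-sided Lipschitz drifts and bounded Lipschitz diffusions, with sampled controls and measured disturbances. Both bounds are then exact Gaussian tails, and for additive noise the erosion is independent of $\delta$. The main tool is a probabilistic tube whose center is steered online.

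## I. Introduction

Two questions arise when a controller must keep a noisy system safe. Can a prescribed failure probability $\delta$ be certified? If not, is the system at fault, or the certificate? Stochastic dynamic programming [5] answers both in principle, and stochastic barrier functions [6] address the first. Both work with the stochastic dynamics directly, so they do not let one reuse the tools of deterministic robust control.

Set erosion does allow this. Liu, Jafarpour and Chen [1] enclose the stochastic trajectory in a *probabilistic tube* (PT) around the noise-free trajectory, with radius of order $\sqrt{n+\log(1/\delta)}$. It then suffices to keep the noise-free trajectory in the safe set eroded by that radius. The method has been extended to time-varying contraction conditions [2] and temporal logic [3], and related tightenings are used in predictive control [4].

This reduction is one-sided. Its radius must cover the worst system, direction and noise law compatible with a few constants. For a given system, the certified exponent $\log(1/\delta)$ can fall short of the true one by an arbitrarily large factor (Section VII-A).

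Two-sided reductions are classical in the limit of vanishing noise. Freidlin–Wentzell theory [7] expresses exit probabilities through a minimum action. Its controlled versions lead to deterministic games [8]–[10]. These limit theorems do not certify a system at its actual noise level.

In this paper, we prove a two-sided reduction for continuous-time (CT) and discrete-time (DT) systems without taking a limit. Let $\delta^*(\mathcal A)$ be the optimal probability of violating a closed specification $\mathcal A$. Let $J(\mathcal A)$ be the budget that a deterministic opponent needs to defeat the best controller. For Lipschitz DT systems with additive independent noise of bounded cumulant Hessian, Theorem 3 gives
$$
(1-\gamma)\,J(\mathcal A\ominus 3r_\gamma)\;\le\;\log\frac1{\delta^*(\mathcal A)}\;\le\;\frac{J(\mathcal A\oplus r_\gamma)+\log 2}{1-\gamma}\tag{1}
$$
for every $\gamma\in(0,1)$. Here $r_\gamma$ is an explicit PT radius at level $\gamma$. The level of the tube is therefore no longer the failure probability. It is the relative accuracy of the exponent, and it can stay fixed however small $\delta^*$ is. Theorem 4 gives a sharper statement for Brownian noise under the CT assumptions of Section II.

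We center the tube on a *guide*, a deterministic trajectory that pays to follow the measured state. Control with a guide is due to Krasovskii and Subbotin [11]. Averboukh [12] used it to compare expected payoffs of stochastic games. Here the guide must instead preserve the probabilities of very rare events. Gaussian isoperimetry [13] also splits noise into a finite-energy part and a small remainder. However, that splitting uses the whole future of the noise, so a controller cannot compute it. Ours is causal and, in DT, is not restricted to Gaussian noise.

Section II formulates the problem, and Section III introduces the game. Sections IV and V construct the guided tubes for CT and DT systems. Section VI applies them to synthesis and verification, and Section VII gives examples.

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, $G$ for a standard Gaussian vector in $\mathbb R^n$, and $\Phi$ for the standard normal distribution function. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $\mathrm{MI}$. We write $\xi\sim subG(s^2)$ if $\mathbb E e^{\langle\lambda,\xi\rangle}\le e^{s^2\|\lambda\|^2/2}$ for all $\lambda$. Ville's inequality states that a nonnegative supermartingale $Y$ satisfies $\mathbb P(\sup_tY_t\ge a)\le \mathbb EY_0/a$.

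## II. Safe Control of Nonlinear Stochastic Systems

### A. Nonlinear Stochastic Dynamics

Fix a horizon $T$, an initial state $X_0=x_0\in\mathbb R^n$ and a filtration $(\mathcal F_t)$. The control $u_t$ and the disturbance $d_t$ are adapted (progressively measurable in CT). They take values in nonempty compact subsets $\mathcal U$ and $\mathcal D$ of Euclidean spaces. The function $f$ is continuous.

*1) CT system.* With $W$ an $m$-dimensional $(\mathcal F_t)$-Brownian motion, consider
$$
dX_t=f(X_t,u_t,d_t,t)\,dt+g_t(X_t)\,dW_t.\tag{2}
$$

**Assumption 1.** The drift is locally Lipschitz in $x$, uniformly in $(u,d,t)$, and $g$ is continuous. There are $c\in\mathbb R$, $\sigma>0$ and $K\ge0$ such that, for all arguments,

1. $\langle x-y,\,f(x,u,d,t)-f(y,u,d,t)\rangle\le c\|x-y\|^2$;
2. $g_t(x)g_t(x)^\top\preceq\sigma^2I_n$ and $\|g_t(x)-g_t(y)\|\le K\|x-y\|$.

For continuously differentiable $f$, the first condition is the matrix measure bound of [1]. Additive noise corresponds to $K=0$.

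*2) DT system.* With $w_t$ measurable with respect to $\mathcal F_{t+1}$, consider
$$
X_{t+1}=f(X_t,u_t,d_t,t)+w_t.\tag{3}
$$

**Assumption 2.** The map $x\mapsto f(x,u,d,t)$ is $L$-Lipschitz for all $(u,d,t)$, where $L>0$.

**Assumption 3.** There are $\sigma>0$ and convex functions $\Lambda_t:\mathbb R^n\to\mathbb R$, with $\Lambda_t(0)=0$ and $\sigma^2$-Lipschitz gradients, such that
$$
\mathbb E\big(e^{\langle\lambda,w_t\rangle}\mid\mathcal F_t\big)\le e^{\Lambda_t(\lambda)}\quad\text{for all }\lambda .
$$
We say that the assumption holds *exactly* if this is an equality.

The choice $\Lambda_t=\sigma^2\|\cdot\|^2/2$ covers all conditionally sub-Gaussian noise. The exact version holds when $w_t$ is independent of $\mathcal F_t$ and every exponential tilt of its law has covariance at most $\sigma^2I_n$. Examples are Gaussian laws with covariance at most $\sigma^2I_n$ and all laws supported in a ball of radius $\sigma$. Independent coordinates in intervals of length $2\sigma$ also qualify.

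### B. Specifications and Optimal Risk

A DT *policy* chooses $u_t$ as a Borel function of $X_0,\dots,X_t$. In CT, we fix arbitrary sampling times $0=t_0<\dots<t_N=T$. A policy holds $u$ constant on $[t_k,t_{k+1})$, at a value that is a Borel function of the past of $X$ and $d$.

A *specification* is a closed set $\mathcal A$ of pairs $(x,u)$ of a state path and a control sequence, in the uniform topology. The basic example is $\{x_t\in\mathcal C,\ \forall t\le T\}$ with $\mathcal C$ closed. Closed reach–avoid requirements and bounds on a continuous cost are also allowed.

The *risk* of a policy is the supremum of $\mathbb P((X,u)\notin\mathcal A)$ over adapted disturbances. Its infimum over policies is $\delta^*(\mathcal A)$. Safety verification is the case in which $\mathcal U$ is a single point.

**Problem 1.** Bound $\delta^*(\mathcal A)$ from both sides by a deterministic problem, and construct a policy that achieves the upper bound.

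## III. Control via Guided Tubes

### A. The Deterministic Game

Replace the noise by an input $v$, and start from $y_0=x_0$:
$$
\dot y_t=f(y_t,u_t,d_t,t)+g_t(y_t)v_t\quad\text{(CT)},\qquad
y_{t+1}=f(y_t,u_t,d_t,t)+v_t\quad\text{(DT)}.\tag{4}
$$
The game has $N$ stages, with $N=T$ in DT. At stage $k$, the controller chooses $u$. The opponent then chooses $(d,v)$ and pays
$$
I_k(v)=\frac12\int_{t_k}^{t_{k+1}}\|v_t\|^2dt\quad\text{(CT)},\qquad
I_k(v)=\sup_\lambda\{\langle\lambda,v\rangle-\Lambda_k(\lambda)\}\quad\text{(DT)}.
$$
In CT, $d$ and $v$ are measurable and square-integrable functions on the stage, respectively. In DT, $I_k$ is lower semicontinuous and satisfies $I_k(v)\ge\|v-\nabla\Lambda_k(0)\|^2/(2\sigma^2)$.

A history $h$ records the state path and the controls so far. Let $h'$ denote its extension by the moves $(u,d,v)$.

**Definition 1 (Safety budget).** Set $V_N(h)=\infty$ for $h\in\mathcal A$ and $V_N(h)=0$ otherwise. Define
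$$
V_k(h)=\sup_{u}\inf_{d,v}\{I_k(v)+V_{k+1}(h')\}.
$$
The *safety budget* is $J(\mathcal A)=V_0(x_0)$.

The budget is increasing in $\mathcal A$. Its meaning is given by the next lemma, proved in Appendix A.

**Lemma 1.** Let $\mathcal A$ be a specification.

1. The controller has a Borel strategy under which every play of total cost less than $J(\mathcal A)$ belongs to $\mathcal A$.
2. If $J(\mathcal A)<\ell<\infty$, the opponent has a Borel strategy under which every play costs at most $\ell$ and lies outside $\mathcal A$. In DT, its moves have the form $v_k=\nabla\Lambda_k(\lambda_k)$, with $\lambda_k$ chosen in a Borel way.

### B. Guided Tube Strategy

Given radii $r=(r_t)$, call two paths *$r$-close* if $\|x_t-y_t\|\le r_t$ for all $t\le T$. The erosion $\mathcal A\ominus r$ consists of the pairs $(y,u)$ such that $(x,u)\in\mathcal A$ for every $x$ that is $r$-close to $y$. The dilation $\mathcal A\oplus r$ is the closure of the set obtained by replacing "every" with "some". Both sets are closed.

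A *guide* is a trajectory of (4) that uses the same controls as $X$. To use the first part of Lemma 1, we need a guide that follows $X$ within a given budget. To use the second, we need $X$ to follow a guide chosen by the opponent.

**Problem 2.** For a given budget, construct a causal guide from which $X$ rarely separates. Show also that $X$ follows an opponent's guide of that budget with a matching small probability.

## IV. Guided Tube of CT Systems

### A. Energy Function

We start from an ordinary PT at level $1/2$. Fix either radius
$$
r_t=\sigma e^{ct}\sqrt{2n\int_0^Te^{-2cs}ds}\quad(c\in\mathbb R),\qquad
r_t=\sigma\sqrt{\frac{n+2\log(2+|c|T)}{|c|}}\quad(c<0).\tag{5}
$$
The following lemma is a variant of the affine martingale construction of [1]. Its proof is in Appendix B.

**Lemma 2.** There is a smooth function $M(x,t)\ge0$, positive for $t<T$, with $M(0,0)=\frac12$, such that $M(x,t)<1$ implies $\|x\|\le r_t$. Moreover,
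$$
\partial_tM+\langle a,\nabla M\rangle+\tfrac12\operatorname{tr}(\Sigma\nabla^2M)\le0\tag{6}
$$
whenever $\langle x,a\rangle\le c\|x\|^2$ and $0\preceq\Sigma\preceq\sigma^2I_n$.

### B. Steering the Tube

Steering raises the confidence from $1/2$ to any desired level.

**Theorem 1.** Consider (2) under Assumption 1. Let $\beta>0$ and $\rho_t=e^{K\beta\sqrt t}\,r_t$. Let $y$ solve (4) with the same $u$ and $d$ as $X$.

1. There is an input $v$, computed causally from $(X,u,d)$, with $\int_0^T\|v_t\|^2dt\le\beta^2$ and
$$\mathbb P(X\text{ is $\rho$-close to }y)\ge1-\Phi(-\beta).$$
2. Every progressively measurable $v$ with $\int_0^T\|v_t\|^2dt\le\beta^2$ almost surely satisfies
$$\mathbb P(X\text{ is $\rho$-close to }y)\ge\Phi(-\beta).$$

*Proof.* Let $\bar y_0=x_0$ and $\dot{\bar y}_t=f(\bar y_t,u_t,d_t,t)+g_t(X_t)v_t$. Then $S=X-\bar y$ satisfies
$$
dS_t=a_t\,dt+g_t(X_t)(dW_t-v_t\,dt),\qquad\langle S_t,a_t\rangle\le c\|S_t\|^2,\tag{7}
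$$
where $a_t$ is the difference of the two values of $f$.

Let $E=\{\|S_t\|\le r_t,\ \forall t\le T\}$. On $E$, the distance $\Delta_t=\|\bar y_t-y_t\|$ obeys
$$\dot\Delta_t\le c\Delta_t+K\|v_t\|(\Delta_t+r_t)\quad\text{a.e.}$$
Both radii in (5) satisfy $\dot r=c'r$ for a constant $c'\ge c$. Grönwall's inequality therefore gives
$$\|X_t-y_t\|\le \Delta_t+r_t\le r_te^{K\int_0^t\|v_s\|ds}\le\rho_t.$$
It suffices to bound $\mathbb P(E)$ from below.

*1) Construction of the guide.* Put $z=\Phi^{-1}(M)$ where $0<M<1$, and define
$$
p_t=g_t(X_t)^\top\nabla z(S_t,t),\qquad v_t=b_tp_t,\qquad \dot b_t=-\tfrac12b_t\|p_t\|^2,\quad b_0=\beta.\tag{8}
$$
Given $(X,u,d)$, this is a locally Lipschitz differential equation for $(\bar y,b)$. It has a unique causal solution on $[0,\tau)$, where $\tau=T\wedge\lim_k\tau_k$ and $\tau_k=\inf\{t:z(S_t,t)\ge k\}$. Set $v=0$ afterwards. Since $\frac{d}{dt}b_t^2=-\|v_t\|^2$ and $0<b_t\le\beta$, the energy bound holds.

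Let $\mathcal L$ be the operator in (6), with $a=a_t$ and $\Sigma=g_t(X_t)g_t(X_t)^\top$. From $M=\Phi(z)$ and $\Phi''(z)=-z\Phi'(z)$, we obtain $\mathcal Lz\le\frac12z\|p\|^2$. Hence $Z_t=z(S_t,t)-b_t$ has martingale part $\int\langle p_t,dW_t\rangle$ and drift
$$
\mathcal Lz-b_t\|p_t\|^2+\tfrac12b_t\|p_t\|^2\le\tfrac12Z_t\|p_t\|^2 .
$$
By Itô's formula, $\Phi(Z_{t\wedge\tau_k})$ is a bounded supermartingale on $[0,T']$ for every $T'<T$. It starts at $\Phi(-\beta)$, and $Z_{\tau_k}\ge k-\beta$. Thus
$$
\mathbb P(\tau_k\le T')\le\frac{\Phi(-\beta)}{\Phi(k-\beta)} .
$$
Letting $k\to\infty$ and then $T'\uparrow T$ gives $\mathbb P(\tau<T)\le\Phi(-\beta)$. When $\tau=T$, we have $M(S_t,t)<1$ for all $t<T$, so $E$ holds by continuity.

*2) Arbitrary guides.* Define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int_0^T\langle v_t,dW_t\rangle-\tfrac12\|v\|_{L^2}^2\Big).$$
By Girsanov's theorem, (6) and (7), $M(S_t,t)$ is a $\mathbb Q$-supermartingale. Ville's inequality gives $\mathbb Q(E)\ge\frac12$.

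Take an independent standard normal $\xi$, and define $\Gamma$ by
$$
\beta\Gamma=\int_0^T\langle v_t,dW_t\rangle+\big(\beta^2-\|v\|_{L^2}^2\big)^{1/2}\xi .
$$
Integrating first over $\xi$ shows that $\mathbb Ee^{s\Gamma}=e^{s^2/2}$ for all $s$, so $\Gamma$ is standard normal. It also shows that $\mathbb Q(E)=\mathbb E(\mathbf 1_Ee^{\beta\Gamma-\beta^2/2})$. Now take expectations in the pointwise inequality
$$
(\mathbf 1_E-\mathbf 1_{\{\Gamma>\beta\}})\big(e^{\beta\Gamma-\beta^2/2}-e^{\beta^2/2}\big)\le0 .
$$
This yields $0\le\mathbb Q(E)-\frac12\le e^{\beta^2/2}\big(\mathbb P(E)-\Phi(-\beta)\big)$. ∎

Applying $\Phi^{-1}$ to a martingale is a device from stochastic proofs of Gaussian inequalities [14], [15]. The exponential discount in (8) also appears in van Handel's game [15]. The last step is the Neyman–Pearson argument behind the Gaussian shift inequality [16], for which adaptive versions are known [17].

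## V. Guided Tube of DT Systems

The preceding proof relies on Itô calculus and on the Gaussian law. For general noise, we replace both by an infimum convolution inequality.

### A. Energy Function and Infimum Convolution

For $\gamma\in(0,1)$, fix either radius
$$
\begin{aligned}
r_{\gamma,t}&=2\sigma L^t\sqrt{\Big(\frac n2+\log\frac1\gamma\Big)\sum_{k=1}^TL^{-2k}}&&(L>0),\\
r_{\gamma,t}&=\sigma\sqrt{\frac2{1-L}\Big(n+\log\frac{1+(1-L)T}{\gamma}\Big)}&&(\tfrac12\le L<1).
\end{aligned}\tag{9}
$$
A constant $L<\frac12$ may be replaced by $\frac12$. The DT counterpart of Lemma 2 is also proved in Appendix B.

**Lemma 3.** There are convex functions $M_t:\mathbb R^n\to[0,\infty)$, with $M_0(0)=\gamma$, such that $M_t(x)<1$ implies $\|x\|\le r_{\gamma,t}$. Moreover,
$$\mathbb EM_{t+1}(a+\xi)\le M_t(x)$$
whenever $\|a\|\le L\|x\|$ and $\xi\sim subG(\sigma^2)$.

The next lemma turns this bound on a mean into a bound on an exponential moment, in which the guide's cost has coefficient exactly one.

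**Lemma 4.** Let $\Lambda$ be convex with $\sigma^2$-Lipschitz gradient, and let $I=\Lambda^*$ be its convex conjugate. Suppose that $\mathbb Ee^{\langle\lambda,w\rangle}\le e^{\Lambda(\lambda)}$ for all $\lambda$. Then every convex $\varphi:\mathbb R^n\to\mathbb R$ satisfies
$$
\log\mathbb E\exp\Big(\inf_v\{I(v)+\varphi(w-v)\}\Big)\le\mathbb E\,\varphi(\sqrt8\,\sigma G).\tag{10}
$$

For Gaussian $w$ and quadratic cost, this holds with $1$ in place of $\sqrt8$, by the dual form of Talagrand's transport inequality [18]. The Cramér transform was studied as an infimum convolution cost in [19].

Inequality (10) is an exponential version of the sub-Gaussian comparison $\mathbb E\varphi(w)\le\mathbb E\varphi(C\sigma G)$ of van Handel [20], which builds on Liu [21]. That comparison is known with $C=\sqrt8$ [23] and $C=\pi/\sqrt2$ [24]. We use the integrated estimation error, as in [22]–[24], together with the random truncation of [25]. Step 3 below is a penalized form of Zadik's argument [22].

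*Proof.* By scaling, take $\sigma=1$. Since $\Lambda$ is finite everywhere, Fenchel duality identifies the infimum in (10) with
$$\sup_\lambda\{\langle\lambda,w\rangle-\Lambda(\lambda)-\varphi^*(\lambda)\}.$$
Choose a countable dense subset of the graph of $\varphi^*$ over its domain. By monotone convergence, it suffices to treat the maximum $F(w)$ over a finite set $\Theta\subset\operatorname{dom}\varphi^*$.

Let $\mu$ be the law of the noise, and let $\nu$ be the probability measure proportional to $e^F\mu$. For the rest of the proof, $w$ has law $\nu$, and $\lambda=\lambda(w)\in\Theta$ is a maximizer. Ties are broken by a fixed order. Then
$$
\log\int e^Fd\mu=\mathbb E\big[\langle\lambda,w\rangle-\Lambda(\lambda)-\varphi^*(\lambda)\big]-D(\nu\|\mu).\tag{11}
$$
All terms are finite, because $\mu$ has all exponential moments.

*1) An unbiased estimate of $\lambda$ that carries little information.* Let $Y_t=t\lambda+B_t$, where $B$ is an independent Brownian motion. Define
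$$
\hat\lambda_t=\mathbb E(\lambda\mid Y_{[0,t]}),\qquad m(t)=\mathbb E\|\lambda-\hat\lambda_t\|^2,\qquad A=\int_0^\infty m(s^2)\,ds=\int_0^\infty\frac{m(t)}{2\sqrt t}\,dt .
$$
The bounded continuous martingale $\hat\lambda_t$ converges to $\lambda$. Since $\Theta$ is finite, $m$ decays exponentially.

Take an independent time $\tau$ with $\mathbb P(\tau>t)=1/(1+\sqrt{2t})$, and set
$$
\theta=\hat\lambda_0+\int_0^\tau(1+\sqrt{2t})\,d\hat\lambda_t .
$$
Then
$$\theta-\lambda=\int_0^\infty\big[(1+\sqrt{2t})\mathbf 1_{\{t<\tau\}}-1\big]d\hat\lambda_t.$$
As a function of $\tau$, the integrand has mean zero and variance $\sqrt{2t}$. The stochastic Fubini theorem, the Itô isometry and integration by parts give
$$
\mathbb E(\theta\mid w)=\lambda,\qquad\mathbb E\|\theta-\lambda\|^2=\int_0^\infty\sqrt{2t}\,(-dm(t))=\sqrt2A.\tag{12}
$$

Duncan's formula [26] states that $\mathrm{MI}(\lambda;Y_{[0,t]})=\frac12\int_0^tm(s)\,ds$. The process $Y$ depends on $w$ only through $\lambda$, and $\theta$ is a function of $(\tau,Y_{[0,\tau]})$. Therefore
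$$
\mathrm{MI}(w;\theta)\le\frac12\int_0^\infty\frac{m(t)}{1+\sqrt{2t}}\,dt\le\frac A{\sqrt2}.\tag{13}
$$

*2) Upper bound on the left side of (10).* Smoothness gives
$$\Lambda(\theta)\le\Lambda(\lambda)+\langle\nabla\Lambda(\lambda),\theta-\lambda\rangle+\tfrac12\|\theta-\lambda\|^2.$$
Together with (12), this implies
$$
\mathbb E[\langle\lambda,w\rangle-\Lambda(\lambda)]\le\mathbb E[\langle\theta,w\rangle-\Lambda(\theta)]+A/\sqrt2 .
$$
The function $e^{\langle\theta,w\rangle-\Lambda(\theta)}$ has integral at most one under $\mu\otimes\mathrm{Law}(\theta)$. By the Donsker–Varadhan inequality, the expectation on the right is at most $D(\nu\|\mu)+\mathrm{MI}(w;\theta)$. Using (11) and (13), we get
$$
\log\int e^Fd\mu\le\sqrt2A-\mathbb E\varphi^*(\lambda).\tag{14}
$$

*3) Lower bound on the right side of (10).* With $G$ independent of $\lambda$, define for $s\ge0$
$$
p(s)=\max_{\zeta\in\Theta}\big\{\sqrt8\langle\zeta,G\rangle-\sqrt2\,s\|\zeta-\lambda\|^2-\varphi^*(\zeta)\big\}.
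$$
We have $p(0)\le\varphi(\sqrt8G)$ and $p(\infty)=\sqrt8\langle\lambda,G\rangle-\varphi^*(\lambda)$. If $\zeta_s$ is the maximizer, then $-p'(s)=\sqrt2\|\zeta_s-\lambda\|^2$ for almost every $s$.

Expanding the square shows that $\zeta_s$ is a function of $s\lambda+G$. This vector has the same joint law with $\lambda$ as $Y_{s^2}/s$. Hence $\mathbb E\|\zeta_s-\lambda\|^2\ge m(s^2)$. Integration over $s$ gives
$$
\mathbb E\varphi(\sqrt8G)+\mathbb E\varphi^*(\lambda)\ge\sqrt2A .
$$
Combining this with (14) proves (10). ∎

### B. Steering the Tube

Fix a budget $\ell\in(0,\infty)$. After measuring $X_{t+1}$, update the guide by
$$
\begin{aligned}
(\hat d_t,v_t)&\in\operatorname*{arg\,min}_{d\in\mathcal D,\ v\in\mathbb R^n}\Big\{I_t(v)+\ell M_{t+1}\Big(\frac{X_{t+1}-f(y_t,u_t,d,t)-v}3\Big)\Big\},\\
y_{t+1}&=f(y_t,u_t,\hat d_t,t)+v_t .
\end{aligned}\tag{15}
$$
The objective is lower semicontinuous and uniformly coercive in $v$. A Borel minimizer therefore exists, by the selection theorem in Appendix A after compactifying $v$. The update does not use the true disturbance, and it is convex in $v$.

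**Theorem 2.** Consider (3) under Assumptions 2 and 3. Let $\gamma\in(0,1)$ and $\ell\in(0,\infty)$.

1. The guide (15) satisfies
$$
\mathbb P\Big(\sum_{t<T}I_t(v_t)<\ell\ \text{ and $X$ is $3r_\gamma$-close to }y\Big)\ge1-e^{-(1-\gamma)\ell}.
$$
2. Suppose that Assumption 3 holds exactly. Let $y$ solve (4) with the same $u$ and $d$ as $X$, and with $v_t=\nabla\Lambda_t(\lambda_t)$ for $\mathcal F_t$-measurable $\lambda_t$. If $\sum_{t<T}I_t(v_t)\le\ell$ almost surely, then
$$
\mathbb P(X\text{ is $r_\gamma$-close to }y)\ge\exp\Big(-\frac{\ell+\log2}{1-\gamma}\Big).
$$

*Proof.* In both parts, put $S_t=X_t-y_t$ and $a_t=f(X_t,u_t,d_t,t)-f(y_t,u_t,d_t,t)$. Then $a_t$ is $\mathcal F_t$-measurable and $\|a_t\|\le L\|S_t\|$.

*1) The guide (15).* Condition on $\mathcal F_t$, and let $\varphi(x)=\ell M_{t+1}((a_t+x)/3)$. Since $d=d_t$ is a candidate in (15),
$$
I_t(v_t)+\ell M_{t+1}(S_{t+1}/3)\le\inf_v\{I_t(v)+\varphi(w_t-v)\}.
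$$
Apply Lemma 4, and then Lemma 3 with $\xi=\sqrt8\sigma G/3$. This gives
$$
\mathbb E\big(e^{I_t(v_t)+\ell M_{t+1}(S_{t+1}/3)}\mid\mathcal F_t\big)\le e^{\ell M_t(S_t/3)} .
$$
Set $Z_t=\sum_{k<t}I_k(v_k)+\ell M_t(S_t/3)$. Then $e^{Z_t}$ is a supermartingale starting at $e^{\gamma\ell}$. By Ville's inequality, $\max_tZ_t<\ell$ with probability at least $1-e^{-(1-\gamma)\ell}$.

Both terms of $Z_t$ are nonnegative. On this event, the total cost is therefore less than $\ell$, and $M_t(S_t/3)<1$ for all $t$.

*2) The opponent's guide.* Define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{t<T}\big(\langle\lambda_t,w_t\rangle-\Lambda_t(\lambda_t)\big).$$
By exactness, $\mathbb Q$ is a probability measure. For every $\theta$,
$$
\log\mathbb E_{\mathbb Q}\big(e^{\langle\theta,w_t-v_t\rangle}\mid\mathcal F_t\big)
=\Lambda_t(\lambda_t+\theta)-\Lambda_t(\lambda_t)-\langle\theta,v_t\rangle\le\tfrac12\sigma^2\|\theta\|^2 .
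$$
Since $S_{t+1}=a_t+(w_t-v_t)$, Lemma 3 makes $M_t(S_t)$ a $\mathbb Q$-supermartingale. The event $E$ that $X$ is $r_\gamma$-close to $y$ thus has $\mathbb Q(E)\ge1-\gamma$.

The conditional relative entropy at step $t$ is $\langle\lambda_t,v_t\rangle-\Lambda_t(\lambda_t)=I_t(v_t)$. The chain rule gives $D(\mathbb Q\|\mathbb P)\le\ell$. Finally, data processing for the partition $\{E,E^c\}$ gives
$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le D(\mathbb Q\|\mathbb P)+\log2\le\ell+\log 2 .
$$
This proves the claim. ∎

## VI. Applications to Control Synthesis and Verification

### A. Two-Sided Reduction

Our policy keeps the guide as its internal state. It applies the control that the strategy of Lemma 1 prescribes for the guide's history and the eroded specification. It updates the guide by (15) in DT, and by (4) and (8) in CT.

**Theorem 3.** Consider (3) under Assumptions 2 and 3. Let $\mathcal A$ be a specification and $\gamma\in(0,1)$.

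1. For every finite $\ell$ with $0<\ell\le J(\mathcal A\ominus3r_\gamma)$, the guided policy has risk at most $e^{-(1-\gamma)\ell}$. The same policy works for every noise satisfying Assumption 3 with the given $\Lambda_t$.
2. If Assumption 3 holds exactly, every policy has risk at least
$$\exp\Big(-\frac{J(\mathcal A\oplus r_\gamma)+\log2}{1-\gamma}\Big).$$

In particular, (1) holds in the exact case.

*Proof.* 1) On the event in Theorem 2-1, the guide is a play of cost less than $J(\mathcal A\ominus3r_\gamma)$. Lemma 1 gives $(y,u)\in\mathcal A\ominus3r_\gamma$. Since $X$ is $3r_\gamma$-close to $y$, we have $(X,u)\in\mathcal A$.

2) We may assume that $J(\mathcal A\oplus r_\gamma)$ is finite. Fix a policy and a number $\ell>J(\mathcal A\oplus r_\gamma)$. At each step, feed the policy's control to the opponent's strategy from Lemma 1 for $\mathcal A\oplus r_\gamma$. Apply the resulting $d_t$ to both systems, and apply $v_t$ to the guide.

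This defines adapted $d_t$ and $\lambda_t$. Every realization has cost at most $\ell$ and satisfies $(y,u)\notin\mathcal A\oplus r_\gamma$. Hence $(X,u)\notin\mathcal A$ whenever $X$ is $r_\gamma$-close to $y$. Apply Theorem 2-2 and let $\ell\downarrow J(\mathcal A\oplus r_\gamma)$. ∎

**Theorem 4.** Consider (2) under Assumption 1, with the policies of Section II-B. Let $\mathcal A$ be a specification, $\beta>0$ and $\rho_t=e^{K\beta\sqrt t}r_t$.

1. If $J(\mathcal A\ominus\rho)>\beta^2/2$, the guided policy has risk at most $\Phi(-\beta)$.
2. If $J(\mathcal A\oplus\rho)<\beta^2/2$, every policy has risk at least $\Phi(-\beta)$.

In particular, if $K=0$ and $J(\mathcal A\ominus r)>0$, then
$$
\Phi\big(-\sqrt{2J(\mathcal A\oplus r)}\big)\le\delta^*(\mathcal A)\le\Phi\big(-\sqrt{2J(\mathcal A\ominus r)}\big).\tag{16}
$$

*Proof.* The guide (8) is causal, so the closed loop is defined one sampling interval at a time. Its cost is at most $\beta^2/2$. In the first case, Lemma 1 gives $(y,u)\in\mathcal A\ominus\rho$, and Theorem 1-1 bounds the risk.

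In the second case, run the opponent's strategy with $\ell=\beta^2/2$ against the policy, as in the preceding proof. Then $(y,u)\notin\mathcal A\oplus\rho$, and Theorem 1-2 applies.

When $K=0$, we have $\rho=r$ for every $\beta$. Taking limits in $\beta$ gives (16). ∎

The radius in (16) depends neither on the risk nor on the sampling times.

### B. A Test That Is Informative Either Way

Theorem 3 addresses both questions from the introduction.

**Corollary 1.** Suppose that Assumption 2 holds and Assumption 3 holds exactly. For $0<\delta\le e^{-2}$, set $\ell=1+\log(1/\delta)$ and $\gamma=1/\ell$. If $J(\mathcal A\ominus3r_\gamma)\ge\ell$, the guided policy has risk at most $\delta$. Otherwise,
$$\delta^*(\mathcal A\ominus4r_\gamma)\ge\delta/35.$$

*Proof.* The first claim follows from $(1-\gamma)\ell=\log(1/\delta)$. For the second, use the inclusion
$$(\mathcal A\ominus4r_\gamma)\oplus r_\gamma\subseteq\mathcal A\ominus3r_\gamma.\tag{17}$$
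With $a=\log(1/\delta)\ge2$, Theorem 3-2 bounds $\log(1/\delta^*(\mathcal A\ominus4r_\gamma))$ by $(a+1+\log2)(a+1)/a$. This is less than $a+\log35$. ∎

Here the erosion grows as $\sqrt{\log\log(1/\delta)}$, compared with $\sqrt{\log(1/\delta)}$ in [1].

### C. Unknown Sub-Gaussian Noise

Up to erosion and a small loss in the exponent, Gaussian noise is the hardest sub-Gaussian noise to control.

**Corollary 2.** Suppose that Assumption 2 holds. Suppose also that $\delta^*(\mathcal A\ominus4r_\gamma)\le\delta$ under independent $\mathcal N(0,\sigma^2I_n)$ noise, where $\delta\in(0,1)$. Then one policy has risk at most $2\delta^{(1-\gamma)^2}$ for $\mathcal A$ under every conditionally $subG(\sigma^2)$ noise.

*Proof.* Take $\Lambda_t=\sigma^2\|\cdot\|^2/2$. Theorem 3-2 and (17) give
$$J(\mathcal A\ominus3r_\gamma)\ge\ell:=(1-\gamma)\log(1/\delta)-\log2.$$
If $\ell>0$, apply Theorem 3-1. If $\ell\le0$, the claimed bound is at least one. ∎

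## VII. Examples

### A. Nonlinear Restoring Force

Let $\kappa\ge0$, let $\Omega$ be skew-symmetric, and consider
$$
dX_t=\big(\Omega X_t-(1+\kappa\|X_t\|^2)X_t\big)dt+\sigma\,dW_t,\qquad X_0=0.
$$
Assumption 1 holds with $c=-1$ and $K=0$, so we may take $r=\sigma\sqrt{n+2\log(2+T)}$. The task is to keep $\|X_t\|\le R$, where $R>r$.

Put $U(y)=\|y\|^2/2+\kappa\|y\|^4/4$. Along (4),
$$
\dot U=-\|\nabla U\|^2+\sigma\langle\nabla U,v\rangle\le\sigma^2\|v\|^2/4.
$$
Reaching a point $y$ therefore costs at least $2U(y)/\sigma^2$. By (16),
$$
\delta^*\le\Phi\Big(-\frac{\sqrt{2(R-r)^2+\kappa(R-r)^4}}{\sigma}\Big).
$$

A tube around the noise-free trajectory that uses only $(c,\sigma,n,T)$ must also cover $\kappa=0$. It cannot certify a risk below $\Phi\big(-\sqrt2R/(\sigma\sqrt{1-e^{-2T}})\big)$. The ratio of the two exponents is unbounded as $\kappa\to\infty$.

### B. Tightness of the Erosion

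Take $f(x,u,d,t)=x$, so that $r_\gamma$ is of order $\sigma\sqrt{T(n+\log(1/\gamma))}$.

The dimension term is necessary. Use Gaussian noise and $\mathcal A=\{\|x_T-x_0\|\le\sigma\sqrt{nT}/2\}$. Erosion by $\sigma\sqrt{nT}/4$ leaves a budget of $n/32$, while the risk tends to one as $n\to\infty$.

For the other term, take $\gamma=1/\ell$ with $\ell\ge2$. Theorem 3-2 shows that $J(\mathcal A\oplus r_\gamma)\le\ell$ forces a risk of at least a universal constant times $e^{-\ell}$. In contrast with (16), this needs a radius that grows with $\ell$.

**Proposition 1.** For every integer $k\ge8$, let $T=k+1$ and $\ell=64^k$. There are a scalar system with $L=\sigma=1$, satisfying Assumption 3 exactly, and a specification $\mathcal A$ such that
$$
J\big(\mathcal A\oplus\tfrac17\sqrt{T\log\ell}\,\big)\le\ell
\qquad\text{but}\qquad
\delta^*(\mathcal A)\le\exp\big(-\ell-\tfrac14\ell^{2/3}\big).
$$

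*Proof.* Let $X_0=0$, $X_{t+1}=X_t+w_t$ and $R=16^k$. The noise variables are independent. For $t<k$, $w_t$ is Bernoulli with parameter $e^{-R4^t}$, and $w_k$ is standard normal.

Let $\mathcal U=\{0,1\}$. Let $\tau$ be the first $t\in\{1,\dots,k-1\}$ with $u_t=1$, or $k$ if there is none. Put $b_\tau=\sqrt{2(\ell-R4^\tau/6)}$. The specification fails exactly when
$$
x_\tau>\frac{\tau-k}2\quad\text{and}\quad x_{k+1}>b_\tau-\frac k2 .
$$

The opponent plays $v_t=\frac12$ for $t<\tau$, then the mean of $w_t$ for $\tau\le t<k$, and finally $v_k=b_\tau$. Playing the mean is free, and $I_t(\frac12)\le R4^t/2$. The total cost is thus at most $\ell$. Every path within $k/3$ of the resulting trajectory fails. Since $k/3\ge\frac17\sqrt{T\log\ell}$, the first claim follows.

In the stochastic system, let the controller play $u_t=1$ as soon as $X_t=1$. If no jump occurs before time $k$, the specification holds. Otherwise, failure requires $w_{\tau-1}=1$ and $w_k>b_\tau-3k/2$. The Chernoff bound $\mathbb P(w_k>b-s)\le e^{-b^2/2+bs}$ gives
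$$
\delta^*(\mathcal A)\le\sum_{j=1}^k\exp\Big(-\frac{R4^j}4-\ell+\frac{R4^j}6+\frac{3k}2\sqrt{2\ell}\Big)
\le k\exp\Big(-\ell-\frac R3+\frac{3k}2\sqrt{2\ell}\Big).
$$
For $k\ge8$, we have $\log k+\frac{3k}2\sqrt{2\ell}\le R/12$. Since $R=\ell^{2/3}$, the second claim follows. ∎

## VIII. Conclusion

Steering the center of a probabilistic tube turns set erosion into a two-sided reduction. Under the stated assumptions, a winning strategy in the eroded game yields a safe stochastic controller. A winning opponent in the dilated game limits every stochastic controller.

The deterministic problem is a game with a budget, so it is harder than the noise-free problem used in [1]. We make no claim about its computational complexity. The constants in (9) are not optimized, and for moderate $\delta$ the DT erosion need not be numerically smaller than that of [1]. Noisy state measurements remain outside the present results.

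## Appendix

### A. Proof of Lemma 1

We use the following selection theorem [27, Prop. 7.33]. Consider an extended-real upper semicontinuous function on the product of a metric space and a compact metric space. Its maximum over the second variable is upper semicontinuous and is attained by a Borel selector.

The map $(h,u,d,v)\mapsto h'$ is continuous. In CT, this follows from Assumption 1 and Grönwall's inequality, with the $L^1$ topology for $d$ and the $L^2$ topology for $v$.

Since $\mathcal A$ is closed, $V_N$ is upper semicontinuous. Infima preserve upper semicontinuity. By induction, every $V_k$ is upper semicontinuous and has a Borel maximizing control.

Under these controls, every play satisfies $J(\mathcal A)\le\sum_kI_k(v_k)+V_N(h_N)$. If the cost is less than $J(\mathcal A)$, then $V_N(h_N)>0$, so $h_N\in\mathcal A$. This proves the first claim.

For the second, we show that the infimum over $(d,v)$ can be restricted to a fixed countable list. In CT, any countable dense set works, because $I_k$ is continuous and $V_{k+1}$ is upper semicontinuous.

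In DT, suppose $I_k(v)<\infty$. For $\epsilon>0$, let $\lambda_\epsilon$ maximize $\langle\lambda,v\rangle-\Lambda_k(\lambda)-\frac\epsilon2\|\lambda\|^2$. Then $v_\epsilon:=\nabla\Lambda_k(\lambda_\epsilon)=v-\epsilon\lambda_\epsilon$, and
$$
I_k(v)\ge\langle\lambda_\epsilon,v\rangle-\Lambda_k(\lambda_\epsilon)=I_k(v_\epsilon)+\epsilon\|\lambda_\epsilon\|^2 .
$$
Thus $I_k(v_\epsilon)\le I_k(v)$ and $\|v-v_\epsilon\|^2\le\epsilon I_k(v)$. Both $\nabla\Lambda_k(\lambda)$ and $I_k(\nabla\Lambda_k(\lambda))$ are continuous in $\lambda$. We may therefore use the moves $(d,\nabla\Lambda_k(\lambda))$ with $\lambda$ rational and $d$ in a countable dense subset of $\mathcal D$.

Set $\eta=(\ell-J(\mathcal A))/N$. The opponent chooses the first listed move satisfying
$$I_k(v)+V_{k+1}(h')<V_k(h)+\eta.$$
This rule is Borel, and the values $V_k$ remain finite along every play. Hence $V_N(h_N)=0$, so $h_N\notin\mathcal A$. Summing the inequalities bounds the cost by $\ell$. ∎

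### B. Proofs of Lemmas 2 and 3

*CT, first radius.* Take
$$
M(x,t)=\frac{e^{-2ct}\|x\|^2+n\sigma^2\int_t^Te^{-2cs}ds}{2n\sigma^2\int_0^Te^{-2cs}ds}.
$$
Applied to the numerator, the operator in (6) gives
$$e^{-2ct}\big(2\langle x,a\rangle-2c\|x\|^2+\operatorname{tr}\Sigma-n\sigma^2\big)\le0.$$
The other properties follow from the formula.

*CT, second radius.* Put $q=|c|\|x\|^2/(2\sigma^2)$ and $b=|c|e^{n/2-1}$. Applied to $e^q$, the operator in (6) gives at most $|c|e^q(n/2-q)\le b$. Take
$$
M(x,t)=\frac{e^q+b(T-t)}{2(1+bT)} .
$$
If $M<1$, then $q<n/2+\log(2+|c|T)$, which gives the radius in (5). ∎

*DT.* Define $H_q(x)=q^{-n/2}e^{\|x\|^2/(2q)}$. Let $\xi\sim subG(s^2)$ with $s^2<q$. Using $e^{\|x\|^2/(2q)}=\mathbb Ee^{\langle G,x\rangle/\sqrt q}$, we obtain
$$
\mathbb EH_q(a+\xi)\le q^{-n/2}\,\mathbb E\exp\Big(\frac{\langle G,a\rangle}{\sqrt q}+\frac{s^2\|G\|^2}{2q}\Big)=H_{q-s^2}(a).\tag{18}
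$$

For the first radius in (9), set
$$
q_t=\sigma^2\Big(\sum_{k=1}^TL^{-2k}+\sum_{k=1}^tL^{-2k}\Big),\qquad M_t(x)=\gamma\,q_0^{n/2}H_{q_t}(L^{-t}x).
$$
The one-step inequality follows from (18) with $s=\sigma L^{-(t+1)}$. Since $q_t\le2q_0$,
$$M_t(x)\ge\gamma2^{-n/2}\exp\big(L^{-2t}\|x\|^2/(4q_0)\big),$$
which gives the stated radius.

For the second radius, put $q=\sigma^2/(1-L)$, $F=q^{n/2}H_q$ and $b=(1-L)2^n$. If $\|a\|\le L\|x\|$, then (18) and the weighted arithmetic–geometric mean inequality give
$$
\mathbb EF(a+\xi)\le L^{-n/2}F(x)^L\le LF(x)+(1-L)L^{-\frac n{2(1-L)}}\le F(x)+b.
$$
The last step uses $L^{-1/(1-L)}\le4$ for $\frac12\le L<1$. Take
$$M_t(x)=\gamma\,\frac{F(x)+b(T-t)}{1+bT}.$$
Then $M_t(x)<1$ implies $F(x)<2^n(1+(1-L)T)/\gamma$, and hence $\|x\|\le r_{\gamma,t}$. In both cases, $M_t$ is convex and $M_0(0)=\gamma$. ∎
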